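# Optimal Code Length for Binary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary neighbor compression hashes a query with $r$ hyperplanes and returns the label of the nearest binary prototype. When $m$ real centers in $\mathbb R^d$ separate the data with margin $\mu$, about $1/\mu^2$ random hyperplanes are known to suffice. We ask how many bits are needed when the hyperplanes and prototypes are chosen as well as possible. For $d\gtrsim\log m$, the answer up to logarithmic factors is
$$\min\Big\{m^2,\ \frac{\sqrt{\min(m,d)}}{\mu},\ \frac1{\mu^2}\Big\}.$$
The middle term is attained by an efficient construction that uses plain Hamming distance. The lower bound holds for two classes and any learned hyperplanes: with fewer bits, no decoder does appreciably better than guessing. If every point of margin $\mu$ must be classified correctly and $d\ge m$, the answer is $\Theta(\min\{m^2,m/\mu\})$, with no logarithmic gap.

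## 1 Introduction

Nearest neighbor classification becomes cheap when the database is replaced by a few short binary codes. Zhong et al. [20] proposed *Binary Neighbor Compression* (BNC), which learns such codes jointly with a linear threshold hash. Its memory and prediction time are both proportional to the code length $r$. Proposition 1 of [20] gives zero training error with $r=O(\log(mN)/\mu^2)$ when $N$ points are separated with margin $\mu$ by $m$ centers. That guarantee concerns only the initialization, where the centers are hashed by random hyperplanes [6]. It leaves open how much training could save.

Lower bounds for binary embeddings [19] and distance sketches [3] do not answer this question. They measure the information needed to recover distances, whereas a label may be a single bit. Any obstruction must come from the geometry of hyperplanes. Moreover, codes that are not hashes of database points can be much shorter on particular datasets [14], and BNC allows such codes.

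A BNC model is also an output code with linear base classifiers [2]. The all-pairs code reproduces any nearest-center rule with $O(m^2)$ bits, and [7] compares the expressive power of this and other reductions. Recently, [15] showed that $O(\log m)$ random hyperplanes identify noisy copies of $m$ Gaussian centers in high dimension. Its lower bounds concern giving the centers distinct codes. To our knowledge, the optimal length for a prescribed margin has not been determined.

In this paper we determine it. Both known constructions are polynomially suboptimal in an intermediate range of margins, and one of them is nearly optimal on each side of that range. Our construction combines familiar tools: rotation followed by randomized quantization [17], and multiplication of numbers through evenly spaced bit streams [1]. The lower bounds are the main contribution. Cell counting shows that hyperplanes quantize a single cloud of points poorly in an average direction [18]. In our problem each direction matters at a different location, and the hyperplanes may be positioned differently at each one. We prove that most directions are poorly resolved for *every* choice of offsets.

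Section 2 states the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 compares them with existing codes. Full proofs are in the appendix.

## 2 Code Length of Binary Neighbor Compression

Data points and centers lie in the unit ball of $\mathbb R^d$. Let $c_1,\dots,c_m$ be centers with labels $z_1,\dots,z_m$, and let $0<\mu\le1$. A point $x$ with label $y$ has *margin* $\mu$ if
$$\min_{j:z_j\ne y}\|x-c_j\|^2-\min_{j:z_j=y}\|x-c_j\|^2\ge\mu. \tag{1}$$
This is the usual margin of the multiclass linear classifier defined by the centers. The point has *distance margin* $\mu$ if (1) holds without the squares, as in [20]. Margin $\mu$ implies distance margin $\mu/4$, so our lower bounds cover both notions.

An $r$-bit *hash* is a map $g(x)=\operatorname{sign}(Wx-t)\in\{-1,1\}^r$, with $\operatorname{sign}(0)=1$. The offsets $t$ amount to appending a constant feature. A *BNC model* consists of a hash and labeled prototypes $b\in\{-1,1\}^r$. It predicts the label of the prototype minimizing the Hamming distance $\rho_H(g(x),b)$. A tie between labels counts as an error.

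Let $r_N=r_N(m,d,\mu)$ be the least $r$ such that any $N$ points with margin $\mu$, with respect to any $m$ centers, are classified correctly by some BNC model with $r$ bits and $m$ prototypes. Define $r_\infty$ in the same way, requiring correctness on all points of margin $\mu$. We write
$$\bar d=\min\{m,d\},\qquad n=\min\{m,d,\mu^{-2}\},\qquad \Psi=\min\{m^2,\sqrt n/\mu\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Algorithm

### 3.1 Deterministic codes

**Proposition 1.** *We have $r_\infty\le\min\{m(m-1),\,2m\lceil4/\mu\rceil\}$.*

**Remark:** The first term is the classical all-pairs code. The second writes the score of each center in unary.

### 3.2 Randomized codes

Shorter codes are possible if all centers share the same bits. We write each rotated coordinate of the query in unary. Along one coordinate, the Hamming distance to a prototype changes by $\pm1$ at each threshold, and the prototype chooses the signs. It can therefore trace the graph of a quadratic, and the rounding errors of different coordinates largely cancel.

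Each center receives one prototype for each scale $s\in\mathcal S$. For margin (1), take $\mathcal S=\{1\}$. For distance margin, take $\mathcal S=\{2^{-i}:0\le i\le\lceil\log_2(2/\mu)\rceil\}$. Given a failure probability $\zeta\in(0,1/2)$, put $L=\log(2mN|\mathcal S|/\zeta)$.

**Algorithm 1: Unary Hashing with Rounded Prototypes**

1. Project onto a $\bar d$-dimensional subspace containing the centers. If $\bar d>\lceil CL/\mu^2\rceil$, reduce to that dimension by a Johnson–Lindenstrauss map. Call the resulting dimension $\nu$, and apply a uniformly random rotation.
2. Set $\kappa=C\sqrt{L/\nu}$, $q=\lceil C\kappa^2\sqrt{\nu L}/\mu\rceil$, $h=2\kappa/q$ and $\lambda=8\kappa h$. Draw independent uniform $U_k,U_k'\in[0,1)$ for $k\in[\nu]$.
3. Use the bits $\operatorname{sign}(x_k-t_{kl})$, where $t_{kl}=-\kappa+(l-U_k)h$ for $l\in[q]$. Append $3\nu q$ constant bits.
4. Let $H_s(u)=u^2/s$ for $|u|\le4\kappa s$, continued linearly with slopes $\pm8\kappa$. Define $F_{j,s}(x)=s+\sum_kH_s(x_k-c_{jk})$.
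5. For each $(j,s)$, form a prototype $b_{j,s}$ with label $z_j$. Its bit $(k,l)$ is $-\epsilon_{kl}$, where
$$P_{kl}=\sum_{i\le l}\frac12\Big(1+\frac{H_s'(t_{ki}-c_{jk})}{8\kappa}\Big),\qquad \epsilon_{kl}=2\big(\lfloor P_{kl}+U'_k\rfloor-\lfloor P_{k,l-1}+U'_k\rfloor\big)-1 .$$
It disagrees with exactly $\#\{(k,l):\epsilon_{kl}=1\}+\lfloor F_{j,s}(-\kappa\mathbf 1)/\lambda\rfloor$ of the constant bits.

**Theorem 1.** *Fix $N$ points with margin $\mu$. With probability at least $1-\zeta$, Algorithm 1 classifies all of them correctly, using $m$ prototypes and*
$$r\le \frac{CL^{3/2}}{\mu}\sqrt{\min\{m,d,L/\mu^2\}}\le CL^2\frac{\sqrt n}{\mu}$$
*bits. The same holds for distance margin $\mu$ with $O(m\log(2/\mu))$ prototypes.*

**Remark:** The algorithm never sees the data points. Taking $N=1$ shows that its expected test error is at most $\zeta$ for every distribution on points of margin $\mu$.

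## 4 Optimality Analysis

**Assumption 1.** *We have $m\ge2$, $\mu\le0.01$ and $d\ge\min\{m,C_0\log m\}$, where $C_0$ is a sufficiently large absolute constant.*

**Theorem 2.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. Under Assumption 1 and for $\mu\le c_\varepsilon$, there are $m$ unit centers in two classes, and a distribution on points of margin $\mu$, such that every hash $g$ with*
$$r\le c_\varepsilon\min\Big\{m^2,\frac{\sqrt n}{\mu\log(2n)}\Big\}$$
*bits and every decoder $\phi$ satisfy $\mathbb P[\phi(g(x))\ne y]\ge1/2-\varepsilon$.*

**Corollary 1.** *Under Assumption 1, if $\mu\le c$ and $N\ge C\Psi(m+d\log N)$, then*
$$\frac{c\,\Psi}{\log(2n)}\le r_N\le C\,\Psi\log^2(mN).$$

**Theorem 3.** *Under Assumption 1, there are $m$ unit centers in two classes such that every hash with $r\le c\min\{m^2,\bar d/\mu\}$ bits gives the same code to two points of margin $\mu$ with different labels. In particular, for $d\ge m$,*
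$$r_\infty=\Theta(\min\{m^2,m/\mu\}).$$

**Remark:** Theorems 2 and 3 also apply to unit-norm data and hashes without offsets, the setting of [20]. Map $x$ to $(x,1)/\sqrt{1+\|x\|^2}$ and $c_j$ to $(c_j,0)$. Since the centers are unit vectors, the margin shrinks by at most $\sqrt2$. A hash without offsets of the new point is a hash with offsets of $x$.

**Proof Sketch.** We choose centers whose decision boundary has about $m^2$ large facets (Lemma 1). For Theorem 2, we place a thin Gaussian cloud across each facet. We then construct a flow that carries mass across the facet without crossing any hyperplane of the hash, while nearly preserving the Gaussian measure (Lemma 4). The flow stalls only where the normals of nearby hyperplanes capture much of the facet normal $v$. We select nearby hyperplanes by determinantal sampling and show that the selected set is spread, whatever the offsets. The spread lemma then replaces it by an independent random set (Lemma 3). That set does not depend on $v$, so it captures few facet normals (Lemma 2). This last step follows an idea used for locally decodable codes [11].

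For Theorem 3, we rescale space so that no direction is favored by the hash (Lemma 5). Bang's sign argument [5] then finds a short segment that crosses a facet and meets no hyperplane.

**Lemma 1** (Hard centers). *Under Assumption 1, there are $m$ unit centers in $\mathbb R^{\bar d}$ with labels $\pm1$, a set $V$ of at least $m^2/5$ unit vectors, and points $o_v$ for $v\in V$, such that:*

*(a) $\frac1{|V|}\sum_{v\in V}vv^T\preceq \frac{C_1}{\bar d}I$ for an absolute constant $C_1$.*

*(b) Each unit vector $u$ satisfies $|u^Tv|>0.9$ for at most one $v\in V$.*

*(c) If $\|h\|\le1/20$ and $|v^Th|\ge\mu/2$, then $o_v+h$ with label $\operatorname{sign}(v^Th)$ has margin $\mu$.*

For the remaining lemmas, fix nonzero normals $w_1,\dots,w_r\in\mathbb R^{\bar d}$ and parameters $\tau\in(0,1]$, $\delta\in(0,0.01]$. For a unit vector $v$ and $A\subseteq[r]$, let
$$\Delta(A)=\operatorname{dist}\big(v,\operatorname{span}\{w_k:k\in A\}\big).$$
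We say $A$ *exposes* $v$ if $\Delta(A)^2<1-\delta$, or if $\Delta(A\cup\{k\})<0.1$ for some $k\in[r]$. Supersets of an exposing set also expose $v$. Put
$$p=\min\{1,\,20K\delta^{-1}\tau\log(2\bar d)\},$$
where $K$ is the constant in Lemma 6. We call $v$ *hidden* if a set containing each index independently with probability $p$ exposes $v$ with probability less than $1/2$. This definition does not involve the offsets.

Given offsets $t_k$, write $\ell_k(x)=w_k^Tx-t_k$. Away from the hyperplanes, define
$$J(x)=I+\tau^2\sum_k\frac{w_kw_k^T}{\ell_k(x)^2},\qquad \Lambda(x)=v^TJ(x)^{-1}v\in[0,1].$$
Finally, let $X=\xi+\tau Gv$, where $\xi$ is a standard Gaussian on $v^\perp$ and $G\sim\mathcal N(0,1)$ is independent of $\xi$.

**Lemma 2** (Most directions are hidden). *The fraction of $v\in V$ that are not hidden is at most $2C_1pr/(\delta\bar d)+10r/m^2$.*

**Lemma 3** (Speed of the flow). *If $v$ is hidden, then for all offsets and all $s\in\mathbb R$, we have $\mathbb E[\Lambda(\xi+sv)]\ge1-2\delta$.*

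**Lemma 4** (Flow inside the cells). *Let $f:\mathbb R^{\bar d}\to[-1,1]$ depend only on the signs of $\ell_1,\dots,\ell_r$. For every bounded Lipschitz function $\varphi$,*
$$\big|\mathbb E[f(X)\varphi'(G)\Lambda(X)]\big|\le2\,\big(\mathbb E\,\varphi(G)^2\big)^{1/2}.$$

**Lemma 5** (Rescaling the normals). *For every $\beta>0$ there is a matrix $0\preceq\Sigma\preceq I$ with $\operatorname{tr}(I-\Sigma)\le\beta r$ such that*
$$\sum_{k:\Sigma w_k\ne0}u_ku_k^T\preceq\beta^{-1}I,\qquad\text{where } u_k=\frac{\Sigma^{1/2}w_k}{\|\Sigma^{1/2}w_k\|}.$$

## 5 Comparison with Existing Codes

Table 1 summarizes the case $d\ge m$. At $\mu=1/m$, the guarantees for random hyperplanes and for all pairs are both about $m^2$ bits, while the optimum is about $m^{3/2}$. When $d$ is logarithmic in $m$, Theorem 1 replaces $1/\mu^2$ by $1/\mu$, up to logarithmic factors.

Table 1: Code length for $d\ge m$. The two middle columns omit logarithmic factors. The last column is exact up to constants.

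| Margin | Better of [20] and all pairs | Optimal, $N$ points | Optimal, all points |
|---|---|---|---|
| $\mu\ge m^{-1/2}$ | $1/\mu^2$ | $1/\mu^2$ | $m/\mu$ |
| $m^{-1}\le\mu\le m^{-1/2}$ | $1/\mu^2$ | $\sqrt m/\mu$ | $m/\mu$ |
| $m^{-3/2}\le\mu\le m^{-1}$ | $m^2$ | $\sqrt m/\mu$ | $m^2$ |
| $\mu\le m^{-3/2}$ | $m^2$ | $m^2$ | $m^2$ |

Theorems 2 and 3 allow arbitrary decoders, so extra prototypes, weighted distances and $k$-NN voting cannot overcome them. They also bound the width of the first layer of any threshold network without skip connections, whatever its depth.

## 6 Conclusion and Future Work

We have determined, up to logarithmic factors, the code length needed to binarize a nearest-center classifier with a given margin. Several questions remain. Corollary 1 has a logarithmic gap. For $d\ll m$, we have not matched Theorem 3 with a model that has $m$ prototypes. We also do not know whether the offsets, or the extra $\log(1/\mu)$ prototypes per center under distance margin, are necessary in Theorem 1.

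## References

[1] A. Alaghi and J. P. Hayes. Fast and accurate computation using stochastic circuits. In *DATE*, 2014.

[2] E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 2000.

[3] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[4] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[5] T. Bang. A solution of the "plank problem". *Proc. AMS*, 1951.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[7] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012.

[8] M. Dereziński, R. Khanna, and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

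[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[10] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

[11] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[12] A. Laddha, Y. T. Lee, and S. Vempala. Strong self-concordance and sampling. In *STOC*, 2020.

[13] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[14] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov, and N. Srebro. The power of asymmetry in binary hashing. In *NIPS*, 2013.

[15] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

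[16] F. Pascal, Y. Chitour, and Y. Quek. Generalized robust shrinkage estimator and its application to STAP detection problem. *IEEE Trans. Signal Processing*, 2014.

[17] A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan. Distributed mean estimation with limited communication. In *ICML*, 2017.

[18] N. Thao and M. Vetterli. Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis. *IEEE Trans. Information Theory*, 1996.

[19] X. Yi, C. Caramanis, and E. Price. Binary embedding: Fundamental limits and fast algorithm. In *ICML*, 2015.

[20] K. Zhong, R. Guo, S. Kumar, B. Yan, D. Simcha, and I. S. Dhillon. Fast classification with binary prototypes. In *AISTATS*, 2017.

# Appendix

## A Proofs

Besides standard concentration and VC inequalities, we use one external result.

**Lemma 6** (Spread lemma [4, 10], as stated in Theorem 1.2 of [13]). *There is an absolute constant $K\ge1$ with the following property. Let $T$ be a random subset of a finite set, with $|T|\le k$ for some $k\ge2$. Suppose that $\rho<1$ and $\mathbb P[T_0\subseteq T]\le\rho^{|T_0|}$ for all $T_0$. If $K\rho\log k\le p\le1$, then a set containing each element independently with probability $p$ contains a member of the support of $T$ with probability at least $0.9$.*

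### A.1 Proof of Proposition 1

*Proof.* In both codes we duplicate every bit. A prototype can ignore a duplicated bit by storing $(1,-1)$, which always contributes $1$ to the Hamming distance.

For the first code, use the test $\|x-c_i\|\le\|x-c_j\|$ for each $i<j$. Prototype $i$ stores $(1,1)$, prototype $j$ stores $(-1,-1)$, and the others ignore the test. The distance to a prototype is a common constant plus twice the number of comparisons it loses. The nearest center of smallest index is the only one that loses none.

For the second code, compare each affine score $\|c_j\|^2-2c_j^Tx\in[-1,3]$ with the thresholds $-1+l\mu$, for $1\le l\le\lceil4/\mu\rceil$. Prototype $j$ stores $(-1,-1)$ on its own tests and ignores the rest. Its distance is a common constant plus twice the number of thresholds not exceeding its score. Scores that differ by at least $\mu$ are therefore strictly ordered. □

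### A.2 Proof of Theorem 1

*Proof.* Orthogonal projection subtracts the same amount from all the squared distances $\|x-c_j\|^2$. It preserves the margin and does not decrease the distance margin.

Consider the vectors $x$, $c_j$ and $x-c_j$, over all data points and centers. With probability at least $1-\zeta/3$, a suitably scaled Johnson–Lindenstrauss map multiplies their squared norms by factors in $[1-\mu/20,1]$. Either margin then remains at least $\mu/2$. With probability at least $1-\zeta/3$, the rotation makes each of these vectors $u$ satisfy $\|u\|_\infty\le\kappa\|u\|$. Condition on both events.

*Ideal scores.* Fix a data point $x$ and put $D_j=\|x-c_j\|\le2$. If $D_j\le4s$, every coordinate lies in the quadratic range, so $F_{j,s}(x)=s+D_j^2/s$. If $D_j>4s$, apply this formula to the vector $(4s/D_j)(x-c_j)$. Since $H_s$ is convex and vanishes at zero,
$$F_{j,s}(x)\ge \frac{D_j}{4s}\cdot16s=4D_j.$$

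Let $j$ be the nearest center, and let $j'$ have a wrong label. We claim that
$$\min_{s\in\mathcal S} F_{j',s}(x)\ge\min_{s\in\mathcal S}F_{j,s}(x)+\mu/5. \tag{2}$$
For margin (1) and $\mathcal S=\{1\}$, this is immediate. For distance margin, $D_{j'}\in[\mu/2,2]$, so some scale lies in $[D_{j'}/2,D_{j'}]$. That scale gives $F_{j',s}(x)\le2.5D_{j'}$. Hence the minimizing scale for $j'$ satisfies $D_{j'}\le4s$ and $s\le2.5D_{j'}$. At this scale,
$$F_{j',s}(x)-F_{j,s}(x)=\frac{D_{j'}^2-D_j^2}{s}\ge\frac\mu2\cdot\frac{D_{j'}}s\ge\frac\mu5,$$
which proves (2).

*Rounding.* Fix $j,s,k$, and put $\psi(u)=H_s(u-c_{jk})/(8\kappa)$. Then $\psi'$ is nondecreasing with values in $[-1,1]$. Each threshold is uniform in its own interval of length $h$. Therefore $\sum_{l:t_{kl}\le x_k}\psi'(t_{kl})$ has expectation $(\psi(x_k)-\psi(-\kappa))/h$. It differs from this value by at most $4$: the complete intervals contribute at most the total variation $2$ of $\psi'$, and the last interval contributes at most $2$.

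Given $U_k$, the partial sum $\sum_{i\le l}\epsilon_{ki}=2\lfloor P_{kl}+U'_k\rfloor-l$ has mean $\sum_{i\le l}\psi'(t_{ki})$ and differs from it by at most $2$. Thus
$$\sum_{k,l:\,t_{kl}\le x_k}\epsilon_{kl}=\frac{F_{j,s}(x)-F_{j,s}(-\kappa\mathbf 1)}\lambda+\sum_kE_k,$$
where the $E_k$ are independent, have mean zero, and satisfy $|E_k|\le6$.

The Hamming distance on the nonconstant bits equals this sum plus $\#\{\epsilon_{kl}=-1\}$. There are enough constant bits, because $0\le F_{j,s}(-\kappa\mathbf1)/\lambda\le(1+16\nu\kappa^2)/\lambda\le2\nu q$. Including them gives
$$\Big|\rho_H(g(x),b_{j,s})-\nu q-\frac{F_{j,s}(x)}\lambda\Big|\le1+\Big|\sum_kE_k\Big|.$$

By Hoeffding's inequality, with probability at least $1-\zeta/3$ the right side is $O(\sqrt{\nu L})$ for all $x,j,s$. Since $\lambda=16\kappa^2/q$, this is less than $\mu/(10\lambda)$ when the constant in $q$ is large enough. Now (2) shows that every prediction is correct. The length is $4\nu q=O(\nu+L^{3/2}\sqrt\nu/\mu)$, and the second term dominates because $\nu=O(L/\mu^2)$. □

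### A.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Set $\delta=\min\{0.01,\varepsilon/6\}$ and $m_1=\lfloor\delta^6/(400\mu^2)\rfloor$. We have $m_1\ge2$ when $c_\varepsilon$ is small.

Suppose first that $\bar d\le m_1$, so that $n=\bar d$. Take the centers of Lemma 1, and set
$$a=\delta^2,\qquad \sigma=\frac\delta{20\sqrt{\bar d}},\qquad \tau=\frac\mu{a\sigma}\le1.$$
Draw $v$ uniformly from $V$, and draw $X$ conditioned on $\mathcal B=\{a<|G|<2a\}$. Output $x=o_v+\sigma X$ with label $\operatorname{sign}G$.

We have $|v^T\sigma X|\ge\mu$. Also $\mathbb E[\|X\|^2\mid\mathcal B]\le\bar d$, so $\|\sigma X\|\le1/20$ except with probability $\delta^2$. The required distribution is obtained by conditioning on this last event as well. By Lemma 1(c), all its points have margin $\mu$. The last conditioning changes probabilities by at most $\delta^2$, and we account for it at the end.

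Restrict a given hash to $\mathbb R^{\bar d}$ and discard bits whose normals vanish. As a function of $X$, the hash has the same normals for every $v$, and only its offsets depend on $v$. By Lemma 2, the fraction of $v$ that are not hidden is at most
$$\frac{Cr\mu\log(2\bar d)}{\delta^5\sqrt{\bar d}}+\frac{10r}{m^2}\le\delta,$$
provided $c_\varepsilon$ is small enough.

Fix a hidden $v$, and let $f(X)\in\{-1,1\}$ be the prediction. Apply Lemma 4 with $\varphi(s)=\min\{a,(2a-|s|)_+\}$. Then $\varphi'(G)=-\operatorname{sign}(G)\mathbb 1_{\mathcal B}$ almost surely. Moreover, $\mathbb E\varphi(G)^2\le2a^3$ and $\mathbb P[\mathcal B]\ge a/2$. Hence
$$\big|\mathbb E[f(X)\operatorname{sign}(G)\Lambda(X)\mid\mathcal B]\big|\le4\sqrt{2a}\le6\delta.$$
Lemma 3 gives $\mathbb E[1-\Lambda(X)\mid\mathcal B]\le2\delta$. The correlation between prediction and label is therefore at most $8\delta$, and the error for this $v$ is at least $1/2-4\delta$. Overall, the error is at least $1/2-4\delta-\delta-\delta^2\ge1/2-\varepsilon$.

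If $\bar d>m_1$, apply the case just proved to $m_1$ centers, and repeat centers to make up $m$. Here $m_1\le n\le\mu^{-2}=O_\varepsilon(m_1)$, so the resulting bound is $\Omega_\varepsilon(\sqrt n/(\mu\log 2n))$, as required. □

*Proof of Corollary 1.* The upper bound follows from Proposition 1 and Theorem 1. For the lower bound, sample $N$ points from the distribution of Theorem 2 with $\varepsilon=0.1$. Two-class models with $r$ bits and $m$ prototypes produce at most $(N+1)^{r(d+1)}2^{m(r+1)}$ error patterns on any $N$ points. By the VC inequality, with positive probability all their training errors are within
$$C\sqrt{(r+1)(m+d\log N)/N}$$
of their test errors. For $r\le c\Psi/\log(2n)$, this deviation is at most $0.1$. On such a sample, every model has training error at least $0.3$. □

### A.4 Proof of Theorem 3

*Proof.* Take the centers of Lemma 1, restrict the hash to $\mathbb R^{\bar d}$, and apply Lemma 5 with $\beta=500\mu$.

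By Lemma 1(a), the fraction of $v\in V$ with $v^T\Sigma v<0.99$ is at most $100C_1\beta r/\bar d$. By Lemma 1(b), at most $r$ vectors $v$ satisfy $|u_k^Tv|>0.9$ for some $k$. If $r\le c\min\{m^2,\bar d/\mu\}$, we can fix a $v$ with neither property.

Put $e=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$. Then $e^Tv\ge v^T\Sigma v\ge0.99$, so $\|e-v\|<0.15$. The distance from $v$ to each line $\mathbb Ru_k$ exceeds $0.43$, so the distance from $e$ exceeds $1/4$. Equivalently, $u_k'=u_k-(u_k^Te)e$ has norm greater than $1/4$.

At the point $o_v+\Sigma^{1/2}h$, bit $k$ is constant in $h$ if $\Sigma w_k=0$. Otherwise it has the form $\operatorname{sign}(u_k^Th-t_k')$. For the latter indices, set $\omega_k=20\mu|u_k^Te|$. Following Bang [5], choose signs $\epsilon_k$ that maximize
$$\Big\|\sum_k\epsilon_k\omega_ku_k'\Big\|^2-2\sum_k\epsilon_k\omega_kt'_k,$$
and put $h=\sum_k\epsilon_k\omega_ku_k'\in e^\perp$. Flipping one sign cannot increase the objective. Whenever $\omega_k>0$, this gives
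$$\epsilon_k(u_k^Th-t_k')\ge\omega_k\|u_k'\|^2>\mu|u_k^Te|.$$
If $\omega_k=0$, bit $k$ does not change in direction $e$. So the points $x^\pm=o_v+\Sigma^{1/2}(h\pm\mu e)$ have the same code.

Using $\sum_k u_ku_k^T\preceq\beta^{-1}I$ twice,
$$\|h\|^2\le\beta^{-1}\sum_k\omega_k^2\le400\mu^2/\beta^2=0.04^2.$$
Hence $\|x^\pm-o_v\|\le1/20$. Also $v^T(x^\pm-o_v)=\pm\mu\|\Sigma^{1/2}v\|$, which has magnitude at least $\mu/2$. By Lemma 1(c), the two points have margin $\mu$ and opposite labels. The formula for $r_\infty$ now follows from Proposition 1. □

### A.5 Proof of Lemma 1

*Proof.* Choose unit vectors in $\mathbb R^{\bar d}$ with $|c_i^Tc_j|\le0.01$ for $i\ne j$ and $\sum_ic_ic_i^T\preceq C(m/\bar d)I$. If $\bar d=m$, an orthonormal basis works. Otherwise $C_0\log m\le\bar d<m$, and normalized random sign vectors work with positive probability. This follows from Hoeffding's inequality and the $O(\sqrt m+\sqrt{\bar d})$ bound on the norm of a random sign matrix.

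Split the centers into two classes as evenly as possible. For each positive $i$ and negative $j$, put
$$v=\frac{c_i-c_j}{\|c_i-c_j\|},\qquad o_v=\frac{c_i+c_j}4.$$
There are at least $m^2/5$ such pairs. Averaging $vv^T\preceq\frac2{1.98}(c_ic_i^T+c_jc_j^T)$ gives (a).

Distinct pairs satisfy $|v^Tv'|\le1.03/1.98<0.6$. If both $|u^Tv|$ and $|u^Tv'|$ exceeded $0.9$, we would have $|v^Tv'|>0.81-0.19=0.62$. This gives (b).

For (c), the point $x=o_v+h$ lies in the unit ball. Its inner products with $c_i$ and $c_j$ are at least $0.19$, and those with other centers are at most $0.06$. So all other centers are farther by more than $\mu$ in squared distance. Finally, $\|x-c_j\|^2-\|x-c_i\|^2=2\|c_i-c_j\|\,v^Th$ has the sign of $v^Th$ and magnitude at least $\mu$. □

### A.6 Proof of Lemma 2

*Proof.* Fix $A$, and let $P$ be the projection onto $\operatorname{span}\{w_k:k\in A\}$. By Lemma 1(a), the fraction of $v$ with $\|Pv\|^2>\delta$ is at most $C_1|A|/(\delta\bar d)$.

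Any other exposed $v$ has $\Delta(A\cup\{k\})<0.1$ for some $k$. The unit vector $u$ along $(I-P)w_k$ then satisfies $(u^Tv)^2>1-\delta-0.01\ge0.98$. By Lemma 1(b), each $k$ accounts for at most one such $v$.

Thus $A$ exposes a fraction at most $C_1|A|/(\delta\bar d)+5r/m^2$ of $V$. Take expectations over $A$, using $\mathbb E|A|=pr$, and apply Markov's inequality over $v$. □

### A.7 Proof of Lemma 3

*Proof.* No $w_k$ is parallel to $v$, since otherwise every set would expose $v$. So $x=\xi+sv$ almost surely avoids all the hyperplanes. Put $a_k=\tau w_k/\ell_k(x)$. For $T\subseteq[r]$, let $\Gamma(T)$ be the Gram determinant of $(a_k)_{k\in T}$, with $\Gamma(\emptyset)=1$. The Cauchy–Binet formula gives $\sum_T\Gamma(T)=\det J(x)$.

Given $x$, draw $T$ with probability $\Gamma(T)/\det J(x)$. Its normals are linearly independent, so $|T|\le\bar d$. Appending $v$ to the vectors $a_k$ gives
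$$\sum_T\Gamma(T)\big(1+\Delta(T)^2\big)=\det(J+vv^T)=(1+\Lambda(x))\det J.$$
We obtain the following known identity for determinantal sampling (see [8]):
$$\Lambda(x)=\mathbb E[\Delta(T)^2\mid x]. \tag{3}$$

*Inclusion probabilities.* We claim that, over the randomness of both $x$ and $T$,
$$\mathbb P[T_0\subseteq T]\le\frac{(2\tau)^{|T_0|}}{\Delta(T_0)}\qquad\text{whenever }\Delta(T_0)>0. \tag{4}$$
Write $T_0=\{k_1,\dots,k_q\}$. We may assume that its normals are independent, since the probability is zero otherwise. Let $\gamma_i$ be the distance from $w_{k_i}$ to the span of $w_{k_1},\dots,w_{k_{i-1}}$.

If a set $R$ contains $k_1,\dots,k_{i-1}$ but not $k_i$, then $\Gamma(R\cup\{k_i\})\le\Gamma(R)\,\tau^2\gamma_i^2/\ell_{k_i}(x)^2$. Summing over $R$ bounds the odds of $k_i\in T$, conditional on $k_1,\dots,k_{i-1}\in T$, by $\tau^2\gamma_i^2/\ell_{k_i}(x)^2$. Therefore
$$\mathbb P[T_0\subseteq T\mid x]\le\prod_{i=1}^q\frac{\tau^2\gamma_i^2}{\tau^2\gamma_i^2+\ell_{k_i}(x)^2}. \tag{5}$$

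Let $W_0$ have rows $w_{k_i}^T$. The vector $(\ell_{k_i}(x))_{i\le q}$ is Gaussian with covariance $W_0(I-vv^T)W_0^T$, whose determinant is $\Delta(T_0)^2\prod_i\gamma_i^2$. Whatever its mean, its density is at most
$$\frac{(2\pi)^{-q/2}}{\Delta(T_0)\prod_i\gamma_i}.$$
The $i$-th factor in (5), as a function of $\ell_{k_i}$, has integral $\pi\tau\gamma_i$. Since $\sqrt{\pi/2}<2$, we obtain (4).

*Applying the spread lemma.* Let $\mathcal E=\{\Delta(T)^2<1-\delta\}$, and suppose that $\mathbb P[\mathcal E]\ge\delta$. List $T$ in increasing order, and let $T'$ be its longest initial segment with $\Delta(T')\ge0.1$.

On $\mathcal E$, the set $T'$ exposes $v$: either $T'=T$, or one more index brings $\Delta$ below $0.1$. Every subset $T_0$ of $T'$ has $\Delta(T_0)\ge0.1$. So (4) gives, for every nonempty $T_0$,
$$\mathbb P[T_0\subseteq T'\mid\mathcal E]\le10\delta^{-1}(2\tau)^{|T_0|}\le(20\tau/\delta)^{|T_0|}.$$

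If $p<1$, apply Lemma 6 to the law of $T'$ given $\mathcal E$. It shows that a random set of density $p$ exposes $v$ with probability at least $0.9$. If $p=1$, the random set is $[r]$, which contains $T'$ and so exposes $v$. Both cases contradict the assumption that $v$ is hidden.

Hence $\mathbb P[\mathcal E]<\delta$, and (3) gives $\mathbb E\Lambda(x)\ge(1-\delta)^2\ge1-2\delta$. □

### A.8 Proof of Lemma 4

*Proof.* For $\eta>0$, define
$$a_k=\frac{\tau w_k}{\sqrt{\ell_k^2+\eta^2}},\qquad M=\Big(I+\sum_ka_ka_k^T\Big)^{-1},\qquad Z=\tau Mv.$$
The vector field $Z$ is smooth and bounded, with bounded derivatives. Since $v^TMv=(Mv)^TM^{-1}(Mv)$,
$$\|Mv\|^2+\sum_k(a_k^TMv)^2=v^TMv\le1. \tag{6}$$

The density of $X$ is $\gamma(x)\propto e^{-x^TQx/2}$, where $Q=I+(\tau^{-2}-1)vv^T\preceq\tau^{-2}I$. Put $D=x^TQZ-\operatorname{div}Z$, so that $\operatorname{div}(\gamma Z)=-\gamma D$. Writing $\nabla Z$ for the Jacobian, two Gaussian integrations by parts give
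$$\mathbb ED^2=\mathbb E[Z^T\nabla D]=\mathbb E[Z^TQZ]+\mathbb E\operatorname{tr}\big((\nabla Z)^2\big). \tag{7}$$

We bound the trace by the calculation behind strong self-concordance of the logarithmic barrier [12]. Differentiation yields
$$\nabla Z=2\sum_ks_k\,Ma_ka_k^T,\qquad s_k=\frac{\ell_k}{\sqrt{\ell_k^2+\eta^2}}\;a_k^TMv.$$
The matrix with entries $\Pi_{kl}=a_k^TMa_l$ satisfies $0\preceq\Pi\preceq I$, so $\sum_l\Pi_{kl}^2\le1$ for every $k$. Using $2s_ks_l\le s_k^2+s_l^2$,
$$\operatorname{tr}\big((\nabla Z)^2\big)=4\sum_{k,l}s_ks_l\Pi_{kl}^2\le4\sum_k(a_k^TMv)^2.$$
Also $Z^TQZ\le\|Mv\|^2$. By (6) and (7), $\mathbb ED^2\le4$.

On the hyperplane $\ell_k=0$, equation (6) gives $|w_k^TZ|=\eta|a_k^TMv|\le\eta$. Apply the divergence theorem to the field $\gamma(x)\varphi(v^Tx/\tau)Z(x)$ on each cell of the arrangement. Multiply by the constant value of $f$ on the cell, and sum over cells. For a fixed arrangement and fixed $\tau$ and $\varphi$, the boundary terms total $O(\eta)$. Thus
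$$\mathbb E\big[f(X)\varphi'(G)\,v^TM(X)v\big]=\mathbb E[f(X)\varphi(G)D(X)]+O(\eta).$$
By Cauchy–Schwarz, the expectation on the right has magnitude at most $2(\mathbb E\varphi(G)^2)^{1/2}$. As $\eta\to0$, we have $v^TMv\to\Lambda$ almost everywhere, and dominated convergence finishes the proof. □

### A.9 Proof of Lemma 5

*Proof.* We use a regularized form of Forster's transform [9], closely related to the regularized Tyler estimator [16]. For $\eta>0$, maximize
$$\log\det\Sigma-\operatorname{tr}\Sigma-\beta\sum_k\log(w_k^T\Sigma w_k+\eta)$$
over positive definite $\Sigma$. The objective tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$, so a maximizer $\Sigma_\eta$ exists. Multiplying its stationarity condition by $\Sigma_\eta^{1/2}$ on both sides gives
$$I-\Sigma_\eta=\beta\sum_k\frac{\Sigma_\eta^{1/2}w_kw_k^T\Sigma_\eta^{1/2}}{w_k^T\Sigma_\eta w_k+\eta}.$$
Hence $0\preceq\Sigma_\eta\preceq I$ and $\operatorname{tr}(I-\Sigma_\eta)\le\beta r$.

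Let $\Sigma$ be a limit of $\Sigma_\eta$ along a sequence $\eta\to0$. Each summand with $\Sigma w_k\ne0$ converges to $u_ku_k^T$. The other summands are positive semidefinite and may be dropped. This gives $\beta\sum_{k:\Sigma w_k\neq0} u_ku_k^T\preceq I-\Sigma\preceq I$. □
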